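\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\title{Stable Memory Allocation in One Layer of Counting Neurons:\\
The Continuity Exponent at Exponential Capacity Is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stable memory allocator (SMA) is Valiant's model of the hippocampus. It maps patterns on $n$ neurons to patterns of nearly fixed weight, keeping close patterns close and distant patterns distant. Mou, Wang and Wang defined its capacity, and asked how small the Lipschitz factor $\mu$ of a neural SMA can be.

We determine the answer, up to logarithms, for a single layer of counting neurons with exponential capacity and output separation linear in $n$. A counting neuron has at least $d$ synapses of weight $\pm1$ and responds by an arbitrary Boolean function of its net input. For every wiring, we prove that the capacity $K$ satisfies $\ln K=O((n/d)\mu^{3/2}\ln^6 n)$. Capacity $e^{\Omega(n)}$ therefore forces $\mu=\Omega(d^{2/3}/\ln^4 n)$. A layer built from Kerdock-type bases, with periodic responses, attains this capacity with $\mu=O(d^{2/3}\ln d)$. With threshold neurons only, a Walsh--Hadamard layer attains $\mu=O(d^{0.773})$. Both layers are exactly stable, and their Lipschitz bounds hold at every input.
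\end{abstract}

\section{Introduction}

A neuron typically has many synapses, each with a small effect. The neuroidal model \cite{circuits} asks what can be computed under such constraints. Within that model, Valiant \cite{hippo} proposed that the hippocampus allocates neurons to new items, subject to three requirements. The number of neurons allocated should hardly vary (stability). A small change of the input should change few of them (continuity). Very different inputs should receive very different sets (orthogonality).

Mou, Wang and Wang \cite{mww} defined the capacity of an allocator as the number of items for which the requirements hold simultaneously with high probability. They analyzed a random network with two stages of synapses and fan-in of order $d=n^{1-\gamma}$. When a constant fraction of the outputs fire, their continuity factor is of order at least $n^{1/2}d^{1/4}\ln^2 n$. They asked whether a neural SMA can have a constant Lipschitz factor, and whether sharper limits follow from using the requirements together. Their upper bound on capacity is a packing argument that involves neither continuity nor fan-in.

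For one layer with fan-in about $d$, there are two natural guesses for the best factor. If each input feeds $O(d)$ neurons, then $\mu=O(d)$ trivially. On the other hand, flipping a random bit of a random input changes only $O(\sqrt d)$ threshold neurons on average, so averaging alone cannot give a lower bound above $\sqrt d$.

In this paper we show that at exponential capacity both guesses are wrong. Section 2 sets out the model: one layer, weights $\pm1$, arbitrary wiring, arbitrary responses to the net input, and output separation linear in $n$. Section 3 bounds the capacity in terms of continuity and fan-in. For $d=n^{1-\gamma}$ and exponential capacity, this gives $\mu\ge d^{2/3-o(1)}$. Section 4 matches the exponent with periodic responses. It also gives a threshold layer, which shows that the exponent for threshold neurons lies between $2/3$ and $0.773$. The lower bound does not cover networks with hidden layers, such as the one in \cite{mww}.

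The lower bound draws on two lines of work. The first is communication with few witnesses \cite{yannakakis,knsw,gt}. In particular, Grossman, Grossman, Naor and Shulman \cite[Theorem 1.5]{ggns} show how to find the whole intersection of two sets drawn from families whose cross intersections are all small. The second is the anti-concentration of vector sums \cite{halasz,fjz}. There we apply the Brascamp--Lieb inequality to a characteristic function, as in \cite{ball,rv}. The constructions use mutually unbiased bases of Kerdock type \cite{kerdock,ccks}, periodic quantization \cite{boufounos}, and random signs before a Hadamard transform \cite{ac}. For threshold neurons, our problem is a packing counterpart of hypercube slicing \cite{yy}: we want every edge of the cube to be cut by few hyperplanes.

\section{Formulation of single-layer SMA}

\subsection{Basic requirements}

We use the definition of \cite{mww}, with input and output separations linear in $n$. Write $d_H$ for Hamming distance and $|x|$ for Hamming weight.

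\begin{definition}
A distribution over maps $h:\{0,1\}^n\to\{0,1\}^n$ is a $(\kappa,a,b,\mu)$-allocator with capacity $K$ and error $\varepsilon$ if, for every set $\mathcal S$ of at most $K$ inputs of weight greater than $\kappa n$, both of the following hold with probability at least $1-\varepsilon$.
\begin{itemize}
\item Continuity: $d_H(h(x),h(y))\le\mu\, d_H(x,y)$ for all $x\in\mathcal S$ and $y\in\{0,1\}^n$.
\item Orthogonality: $d_H(h(x),h(y))>bn$ for all $x,y\in\mathcal S$ with $d_H(x,y)>an$.
\end{itemize}
It is exactly stable with weight $r$ if $|h(x)|=r$ for every $x$ and every $h$ in its support.
\end{definition}

An SMA in the sense of \cite{mww} with these separations is an allocator whose error tends to zero. Our lower bound assumes no stability, and our constructions are exactly stable.

\subsection{Counting neurons}

\begin{definition}
A $d$-layer is a map of the form
\[
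h_j(x)=\phi_j(\langle w_j,x\rangle),\qquad j=1,\dots,n,
\]
where $w_j\in\{-1,0,1\}^n$ has $d_j\ge d$ nonzero entries and $\phi_j:\Z\to\{0,1\}$ is arbitrary. We call $d_j$ the fan-in and $\phi_j$ the response of neuron $j$. In a threshold layer every $\phi_j$ is nondecreasing.
\end{definition}

Thus a neuron sees the number of its active excitatory inputs minus the number of its active inhibitory inputs. This includes subtractive inhibition with unit weights and any threshold. It also includes divisive inhibition with ratio $1/2$, which is the first stage of the network in \cite{mww}. Other divisive ratios are not covered. An allocator may draw its weights and responses from any joint distribution.

Throughout, $L=\ln n$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the parameters declared fixed.

\section{Theoretical analysis}

\subsection{Capacity is limited by continuity and fan-in}

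\begin{theorem}\label{thm:lower}
Fix $\kappa,a\in(0,1/2)$ and $b\in(0,1)$. Let $n$ be sufficiently large, $1\le d\le n$, $\mu\ge1$ and $2\le K\le2^n$. Every $(\kappa,a,b,\mu)$-allocator supported on $d$-layers, with capacity $K$ and error at most $1/10$, satisfies
\[
\ln K\le C\,\frac nd\,\mu^{3/2}\ln^6 n .
\]
In particular, if $K=e^{\Omega(n)}$, then $\mu=\Omega(d^{2/3}/\ln^4 n)$.
\end{theorem}

Here is the plan of the proof. Orthogonality yields about $\ln K$ neurons whose weight vectors are quantitatively independent. Some input $i$ feeds a $d/n$ fraction of them. We divide the other inputs between two players, Alice and Bob. By continuity, at most $\mu$ neurons react to a flip of input $i$, and this lets the players find those neurons with about $\mu$ bits. Anti-concentration shows that so short a conversation can handle only about $\mu^{3/2}$ independent neurons.

We now state the three lemmas involved. All proofs are in the Appendix.

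\subsection{Finding a small intersection}

\begin{lemma}\label{lem:protocol}
Let $\mathcal A,\mathcal B$ be families of subsets of a set $\Omega$ of size at most $N$, where $N\ge2$. Let $\mu\ge1$ be an integer with $|A\cap B|\le\mu$ for all $A\in\mathcal A$ and $B\in\mathcal B$. If Alice holds $A\in\mathcal A$ and Bob holds $B\in\mathcal B$, there is a deterministic protocol whose transcript determines $A\cap B$. It uses $O(\log N)$ messages of $O(\mu\log N)$ bits each.
\end{lemma}

The bound on total communication is known \cite{ggns}. We include a proof, by the halving method of \cite{yannakakis}, because we also need the bound on the number of messages.

\subsection{Anti-concentration of net inputs}

Call $E\subseteq\Z$ \emph{$\sigma$-sparse} if every half-open interval of length $\sigma$ contains at most two of its points.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge2$, $w_1,\dots,w_u\in\{-1,0,1\}^m$ and $\sigma_1,\dots,\sigma_u\in[1,n]$. Suppose each $w_j$ has Euclidean distance at least $\sigma_j/8$ from the span of $w_1,\dots,w_{j-1}$. If each $E_j$ is $\sigma_j$-sparse and $X$ is uniform on $\{0,1\}^m$, then
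\[
\Pr\{\langle w_j,X\rangle\in E_j\text{ for all }j\}\le\prod_{j=1}^u\frac{C_1\sqrt{uL}}{\sigma_j}.
\]
\end{lemma}

\subsection{From a worst-case bound to a stronger average bound}

Fix an index set $I$ with $|I|\le n$, sets $E_j\subseteq\Z$, and scales $\sigma_j$ for $j\in I$. A random vector $Y\in\{-n,\dots,n\}^I$ is \emph{$(u,\rho)$-spread} if:
\begin{itemize}
\item[(i)] $\Pr\{Y_j\in E_j+t\}\le\rho/\sigma_j$ for all $j\in I$ and $t\in\Z$;
\item[(ii)] every subset of $I$ of size $2u$ contains a subset $U$ of size $u$ such that
\[
\Pr\{Y_j\in E_j+t_j\text{ for all }j\in U\}\le\prod_{j\in U}\frac{\rho}{\sigma_j}
\qquad\text{for all }t\in\Z^U.
\]
\end{itemize}
We call a set $U$ as in (ii) \emph{free}. The next lemma is the core of the argument.

\begin{lemma}\label{lem:hits}
There are absolute constants $C_0,C$ with the following property. Let $n\ge2$, $\mu\ge1$ and $u\ge C_0\mu L^2$ be integers, and let $\sigma_j\ge30\rho>0$ for all $j$. Let $Y,Z$ be independent and $(u,\rho)$-spread. Suppose that, with probability one, at most $\mu$ indices satisfy $Y_j+Z_j\in E_j$. Then
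\[
\sum_{j\in I}\sigma_j\Pr\{Y_j+Z_j\in E_j\}\le CLu\rho .
\]
\end{lemma}

In our application each term on the left is at least a constant. Up to logarithms, $u$ is $\mu$ and $\rho$ is $\sqrt\mu$. This is the source of the power $3/2$.

\section{Two feedforward layers for SMA}

\subsection{Description of the layers}

Fix $\alpha\in(0,1/2]$. Let $r,d$ be integers with $\alpha n\le r\le n/2$ and $d\le r/16$. Both constructions start from a $D\times D$ matrix $T$ with entries in $\{-1,0,1\}$, where $2d\le D\le16d$ and each row has at least $D/2$ nonzero entries.

Put $N=D\lfloor r/D\rfloor\ge r/2$. Partition the inputs into $N$ nonempty cells, each of size at most $g=3/\alpha$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and define
\[
y_q(x)=\sum_{i\in\text{cell }q}\epsilon_ix_i,\qquad
S(x)=(T\oplus\dots\oplus T)\,y(x)\in\Z^N .
\]
For each $q$, one neuron outputs $\phi_q(S_q(x))$. A second neuron, with the opposite weights, outputs its complement. Of the remaining neurons, $r-N$ always fire and the others never fire; each is given $d$ arbitrary synapses.

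This is a $d$-layer with fan-in at most $gD=O(d)$, and it is exactly stable with weight $r$. If the $\phi_q$ are nondecreasing, it is a threshold layer.

\subsection{Continuity from congruences}

A neuron reacts to a one-bit flip only when its net input is at a jump of its response. We choose $T$ so that congruences prevent this from happening to many neurons at once.

\begin{lemma}\label{lem:congruence}
Let $M$ be a positive integer, and suppose that $Ty\bmod M$ takes at most $e^k$ values as $y$ ranges over $\Z^D$. Then there are residues $\theta_1,\dots,\theta_N$ modulo $M$ with the following property. If $\phi_q(s)\ne\phi_q(s+1)$ only when $s\equiv\theta_q\pmod M$, then for every choice of signs the layer has Lipschitz factor at most $4(2D/M+k+1)$ on the whole cube.
\end{lemma}

So $T$ should have few images modulo $M$, while still separating many inputs over the integers.

\subsection{SMA functionality}

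\begin{theorem}\label{thm:kerdock}
Fix $\alpha\in(0,1/2]$ and $a\in(0,1)$. There are constants $b,c,C,d_0>0$ such that, whenever $\alpha n\le r\le n/2$ and $d_0\le d\le r/16$, some distribution over $d$-layers with fan-in at most $Cd$ has these properties.
\begin{enumerate}
\item It is exactly stable with weight $r$.
\item Every map in its support has Lipschitz factor at most $Cd^{2/3}\ln d$ on the whole cube.
\item If $d_H(x,x')>an$, then $\Pr\{d_H(h(x),h(x'))\le bn\}\le e^{-cn}$.
\end{enumerate}
By a union bound, it has capacity $e^{cn/4}$ with error $e^{-cn/2}$, for every $\kappa$.
\end{theorem}

The matrix for this theorem has order $D=M^3$ and the form $T=G-M\,\mathrm{Id}$, where $G$ has rank at most $M^2$. Modulo $M$ only $G$ is visible, which gives continuity. Responses of period $4M$ detect the term $M\,\mathrm{Id}$, which gives orthogonality.

For $d=n^{1-\gamma}$ with fixed $\gamma\in(0,1)$, Theorems~\ref{thm:lower} and~\ref{thm:kerdock} show that the best factor at exponential capacity and linear output separation is $d^{2/3+o(1)}$. Periodic responses are a generous model of a neuron, so we also give a monotone construction.

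\begin{theorem}\label{thm:hadamard}
Theorem~\ref{thm:kerdock} holds for threshold layers, with $Cd^{0.773}$ in place of $Cd^{2/3}\ln d$.
\end{theorem}

The factor in Theorem~\ref{thm:kerdock} is polynomially smaller than the factor of \cite{mww} for every $\gamma\in(0,1)$. The factor in Theorem~\ref{thm:hadamard} is polynomially smaller for $\gamma\ge0.05$. Unlike the network of \cite{mww}, both layers need structured wiring.

\section{Conclusion and open questions}

In one layer of counting neurons with polynomial fan-in $d$ and linear output separation, exponential capacity costs a Lipschitz factor of $d^{2/3+o(1)}$. No wiring does better, and an algebraic wiring achieves it.

We have not determined the exponent for threshold neurons, which lies in $[2/3,0.773]$. We also do not know the optimal factor at smaller capacities.

Any extension of Theorem~\ref{thm:lower} to deeper networks must restrict the hidden layer. With $O(nd)$ hidden threshold neurons, one can write in unary the sum of each block of $d+1$ inputs, both with and without any given input. A second layer then recovers every input by subtraction. It would be interesting to find the tradeoff between hidden width and continuity.

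\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:protocol}}
\begin{proof}
The players maintain a live set $\Omega'$, initially $\Omega$, such that the transcript determines $(A\cap B)\setminus\Omega'$. We describe a phase that either finishes the protocol or halves $\Omega'$.

Without communicating, the players construct families $\mathcal A_m,\mathcal B_m$ for $m=\mu,\dots,0$, whose cross intersections inside $\Omega'$ have size at most $m$. They start with $\mathcal A_\mu=\mathcal A$ and $\mathcal B_\mu=\mathcal B$. For $m\ge1$ and an $m$-element set $F\subseteq\Omega'$, let
\[
N_{\mathcal A}(F)=\{e\in\Omega'\setminus F:\text{ some member of }\mathcal A_m\text{ contains }F\cup\{e\}\},
\]
and define $N_{\mathcal B}(F)$ likewise. These two sets are disjoint, since a common element would give an intersection of size $m+1$. Assign $F$ to a player whose set has size at most $|\Omega'|/2$.

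Obtain $\mathcal A_{m-1}$ from $\mathcal A_m$ by deleting every member that contains an $m$-set assigned to Alice, and obtain $\mathcal B_{m-1}$ likewise. Every $m$-set is assigned to someone, so the remaining intersections inside $\Omega'$ have size at most $m-1$.

Suppose Alice's set was deleted at some level. She sends a set $F$ responsible for the deletion, and Bob replies with $F\cap B$. We have $F\subseteq A$ and $A\cap\Omega'\subseteq F\cup N_{\mathcal A}(F)$, so $N_{\mathcal A}(F)$ can serve as the new live set. If her set was never deleted, she says so, and Bob tries the same. If neither set was deleted, then $A\cap B\cap\Omega'$ is empty and they stop.

There are $O(\log N)$ phases. Each has at most three messages of $O(\mu\log N)$ bits.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:anti}}

We use the geometric Brascamp--Lieb inequality \cite{ball} in its Gaussian form. Suppose unit vectors $\theta_i\in\mathbb R^u$ and numbers $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^{\mathsf T}=\mathrm{Id}$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^u$. Then for nonnegative measurable $f_i$,
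\[
\E\prod_if_i(\langle\xi,\theta_i\rangle)^{c_i}\le\prod_i\bigl(\E f_i(\xi_1)\bigr)^{c_i}.
\]

\begin{proof}
Let $W$ have rows $w_j$, and put $\Gamma=WW^{\mathsf T}$. Let $\tau_j\ge\sigma_j/8$ be the distances in the statement, so that $\det\Gamma=\prod_j\tau_j^2$.

\textbf{One point.} We first show that for every $s$,
\begin{equation}\label{eq:atom}
\Pr\{WX=s\}\le u^{u/2}\Big/\prod_j\tau_j .
\end{equation}
For each nonzero column $a_i$ of $W$, write $\Gamma^{-1/2}a_i=\sqrt{c_i}\,\theta_i$ with $\theta_i$ a unit vector. Then $\sum_ic_i\theta_i\theta_i^{\mathsf T}=\mathrm{Id}$ and $\sum_ic_i=u$. For every $t>0$, the Gaussian Fourier transform and the inequality above give
\begin{align*}
\Pr\{WX=s\}&\le\E\exp\bigl(-\tfrac{t^2}{2}\|\Gamma^{-1/2}(WX-s)\|^2\bigr)\\
&\le\E\prod_i\bigl|\cos\bigl(\tfrac t2\sqrt{c_i}\langle\xi,\theta_i\rangle\bigr)\bigr|
\le\prod_i\Bigl(\E\bigl|\cos\bigl(\tfrac t2\sqrt{c_i}\,\xi_1\bigr)\bigr|^{1/c_i}\Bigr)^{c_i}.
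\end{align*}
As $t\to\infty$, the $i$th expectation on the right tends to
\[
\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos v)^{1/c_i}\,dv\le\frac1\pi\int_{\mathbb R}e^{-v^2/(2c_i)}\,dv\le\sqrt{c_i}.
\]
Hence $\Pr\{WX=s\}\le\prod_ic_i^{c_i/2}$. Also $c_i\langle\Gamma\theta_i,\theta_i\rangle=\|a_i\|^2\le u$. By concavity of the logarithm,
\[
\sum_ic_i\ln\frac u{c_i}\ge\sum_ic_i\ln\langle\Gamma\theta_i,\theta_i\rangle
\ge\sum_ic_i\langle(\ln\Gamma)\theta_i,\theta_i\rangle=\ln\det\Gamma .
\]
So $\prod_ic_i^{c_i}\le u^u/\det\Gamma$, which proves \eqref{eq:atom}.

\textbf{Counting points.} Let $e_1,\dots,e_u$ be the Gram--Schmidt orthonormalization of the rows, and put $z_j=\langle e_j,X-\frac12\mathbf 1\rangle$. In terms of $s=WX$,
\[
z_j=z_j(s)=\bigl(s_j-\ell_j(s_1,\dots,s_{j-1})\bigr)/\tau_j
\]
for an affine function $\ell_j$. Hoeffding's lemma gives
\[
\E e^{\|z\|^2}=\E e^{\sqrt2\langle\xi,z\rangle}\le\E e^{\|\xi\|^2/4}=2^{u/2}.
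\]
Therefore $\Pr\{\|z\|^2>2uL\}\le n^{-u}$.

For every real $\ell$, sparseness gives
\[
\sum_{s\in E_j}e^{-(s-\ell)^2/(2L\tau_j^2)}\le4\sum_{i\ge0}e^{-i^2\sigma_j^2/(2L\tau_j^2)}\le C\sqrt L\,\frac{\tau_j}{\sigma_j}.
\]
Apply this to $s_u$, then to $s_{u-1}$, and so on. The number of $s\in\prod_jE_j$ with $\|z(s)\|^2\le2uL$ is at most
\[
e^u\sum_{s\in\prod_jE_j}e^{-\|z(s)\|^2/(2L)}\le(C\sqrt L)^u\prod_j\frac{\tau_j}{\sigma_j}.
\]
Multiply by \eqref{eq:atom} and add the tail probability $n^{-u}\le\prod_j\sigma_j^{-1}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:hits}}
\begin{proof}
Call $j$ a \emph{hit} if $Y_j+Z_j\in E_j$. Put $\pi_j=30\rho/\sigma_j\le1$.

\textbf{Heavy values.} Let $P$ be an event of positive probability determined by $Y$. Define $H_j(P)\subseteq\Z$ by starting with $H_j=\varnothing$ and repeating the following step, with a fixed rule for choosing. If some translate $E_j+t$ satisfies
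\[
\Pr\{Y_j\in(E_j+t)\setminus H_j\mid P\}\ge\pi_j,
\]
add it to $H_j$. When this stops, put $f_j=\Pr\{Y_j\in H_j(P)\mid P\}$. Then $H_j(P)$ is a union of at most $f_j/\pi_j$ translates, and
\begin{equation}\label{eq:light}
\Pr\{Y_j\in(E_j+t)\setminus H_j(P)\mid P\}<\pi_j\qquad\text{for all }t.
\end{equation}

We claim that
\begin{equation}\label{eq:heavy}
\Pr(P)\ge e^{-u}\quad\Longrightarrow\quad f:=\sum_jf_j\le4u .
\end{equation}
Keep the sets $H_j(P)$ fixed, and let $V=\{j:Y_j\in H_j(P)\}$. For a free set $U$, a union bound over translates gives, without conditioning,
\[
\Pr\{U\subseteq V\}\le\prod_{j\in U}\frac{f_j}{\pi_j}\cdot\frac\rho{\sigma_j}=\prod_{j\in U}\frac{f_j}{30}.
\]
The expected number of free subsets of $V$ is thus at most $(f/30)^u/u!\le(ef/(30u))^u$. If $|V|\ge2u$, then (ii) and double counting show that $V$ has at least
\[
\binom{|V|}u\Big/\binom{2u}u\ge\Bigl(\frac{|V|}{2u}\Bigr)^u
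\]
free subsets. Consequently
\[
\E\bigl[|V|^u\mathbf 1_{|V|\ge2u}\mid P\bigr]\le e^u(ef/15)^u\le(f/2)^u .
\]
By Jensen's inequality, $f=\E[\,|V|\mid P]\le2u+f/2$. This proves \eqref{eq:heavy}.

For events $Q$ determined by $Z$, define $H'_j(Q)$ in the same way. The analogues of \eqref{eq:light} and \eqref{eq:heavy} hold.

\textbf{The protocol.} Let $\Omega$ consist of the triples $(j,s,t)$ with $j\in I$, $s,t\in\{-n,\dots,n\}$ and $s+t\in E_j$. Alice holds the triples with $s=Y_j$, and Bob holds those with $t=Z_j$. Their common triples correspond to the hits. By independence, every possible set of Alice meets every possible set of Bob in at most $\mu$ elements.

Run the protocol of Lemma~\ref{lem:protocol}, padded to $R=O(L)$ messages of a fixed length $O(\mu L)$. At any time, the event that a given partial transcript occurs has the form $P\cap Q$, with $P$ determined by $Y$ and $Q$ by $Z$. The vectors remain independent given this event. A message changes only one of $P$ and $Q$. Say that $j$ is \emph{Alice-heavy} at this time if $Y_j\in H_j(P)$, and \emph{Bob-heavy} if $Z_j\in H'_j(Q)$.

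If $C_0$ is large enough, there are at most $e^u/n$ partial transcripts at any time. Those of probability less than $e^{-u}$ have total probability at most $1/n$. By \eqref{eq:heavy}, the expected number of Alice-heavy indices at any fixed time is at most $4u+1\le5u$. The same holds for Bob.

\textbf{Charging the hits.} At the start, no index is heavy for either player, by (i). At the end, the transcript determines $Y_j$ for every hit $j$. That value has conditional probability one and lies in a translate of $E_j$, so \eqref{eq:light} forces $j$ to be Alice-heavy. Each message affects the heavy sets of only one player. Hence every hit is, at some time, heavy for exactly one player.

Fix a time, and condition on the partial transcript and on $Y$. By Bob's version of \eqref{eq:light}, applied to $E_j-Y_j$, the probability that $j$ is a hit and is not Bob-heavy is less than $\pi_j$. So at this time
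\[
\sum_j\sigma_j\Pr\{j\text{ is a hit, Alice-heavy and not Bob-heavy}\}\le30\rho\cdot5u .
\]
The same bound holds with the players exchanged. Summing over the $R$ times gives a total of at most $300Ru\rho$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We may take $\mu$ and $K$ to be integers. Set
\[
u=\lceil C_0\mu L^2\rceil,\qquad\rho=2C_1\sqrt{uL},\qquad\sigma_*=30\rho .
\]
Replacing $K$ by $\min(K,\lfloor e^{cn}\rfloor)$ changes $\ln K$ by at most a constant factor. We therefore assume $K\le e^{cn}$ for a small constant $c$. We also assume $K\ge n^{30u}$, since otherwise $\ln K=O(\mu L^3)$ and the theorem holds.

\textbf{Step 1: fixing the layer.} Let $X^{(1)},\dots,X^{(K)}$ be independent uniform inputs. By Hoeffding's inequality, with probability $1-o(1)$ they all have weight above $\kappa n$ and pairwise distances above $an$. By averaging, there is a $d$-layer $h$ for which, with probability at least $0.8$, continuity holds at all these inputs and their outputs have pairwise distances above $bn$. Fix this $h$.

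Let $X$ be uniform, and let $\eta$ be the probability that continuity fails at $X$. Then $(1-\eta)^K\ge0.8$, so $\eta\le1/K$. In particular, flipping any fixed coordinate of $X$ changes at most $\mu+n/K\le2\mu$ outputs in expectation.

\textbf{Step 2: a scale for each neuron.} Put $\lambda=5/\sqrt b$ and $\beta=b/(200(1+4\lambda))$. The net input $S_j=\langle w_j,X\rangle$ is a translate of a $\mathrm{Bin}(d_j,1/2)$ variable, so each value has probability at most $1/\sqrt{d_j}$. Let $\mathcal C_j$ be the interval of its possible values within $\lambda\sqrt{d_j}$ of its mean. By Chebyshev's inequality, $\Pr\{S_j\notin\mathcal C_j\}\le b/100$. Define
\[
\partial_j=\{s:\ s,s+1\in\mathcal C_j,\ \phi_j(s)\ne\phi_j(s+1)\}.
\]
Call $j$ \emph{idle} if $\partial_j$ is empty.

For any other $j$, let $m_j(\sigma)$ be the number of intervals $[t\sigma,(t+1)\sigma)$, $t\in\Z$, that meet $\partial_j$. Let $\sigma_j$ be the least $\sigma\in\{1,2,4,\dots\}$ with $\sigma m_j(\sigma)\ge\beta\sqrt{d_j}$. Then $\sigma_j\le n$. Since $m_j(2\sigma)\le m_j(\sigma)$, minimality gives
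\begin{equation}\label{eq:scale}
\sigma_jm_j(\sigma_j)<2\beta\sqrt{d_j}\qquad\text{if }\sigma_j>1 .
\end{equation}
Form $E_j$ by choosing one point of $\partial_j$ from each of the $m_j(\sigma_j)$ intervals. This set is $\sigma_j$-sparse.

For $w_{ji}\ne0$, let
\[
S_j^i=\min(0,w_{ji})+\sum_{p\ne i}w_{jp}X_p .
\]
The two values of the net input on the edge through $X$ in direction $i$ are $S_j^i$ and $S_j^i+1$. So if $S_j^i\in E_j$, flipping input $i$ changes neuron $j$. The variable $S_j^i$ is a translate of $\mathrm{Bin}(d_j-1,1/2)$. Each point of $E_j$ is a possible value of it, within $\lambda\sqrt{d_j}$ of its mean. By Stirling's formula each such point has probability at least $c/\sqrt{d_j}$. Hence, for a constant $c_0>0$,
\begin{equation}\label{eq:hit}
\sigma_j\Pr\{S_j^i\in E_j\}\ge c_0 .
\end{equation}

Call a non-idle neuron \emph{rough} if $\sigma_j<\sigma_*$, and \emph{smooth} otherwise. Summed over all $n$ directions, the expected number of changed outputs is at most $2\mu n$. By \eqref{eq:hit}, each rough neuron contributes at least $c_0d/\sigma_*$. So the number $n_0$ of rough neurons satisfies
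\begin{equation}\label{eq:rough}
n_0\le C(n/d)\mu\sigma_*\le C(n/d)\mu^{3/2}L^{3/2}.
\end{equation}

\textbf{Step 3: a short description of the output.} For smooth $j$, put $v_j=w_j/\sigma_j$. Choose a set $J$ of smooth neurons that maximizes the Gram determinant of $(v_j)_{j\in J}$, where the empty set has determinant one. These vectors are linearly independent. Comparing $J$ with the sets obtained by adding or deleting one element gives two facts.
\begin{itemize}
\item Every smooth $v_j$ is within distance one of the span of $(v_l)_{l\in J}$.
\item Each $v_j$ with $j\in J$ is at distance at least one from the span of the other $v_l$, $l\in J$. So there are vectors $z_j$ with $\|z_j\|\le1$ and $\langle z_j,v_l\rangle=\delta_{jl}$ for $j,l\in J$.
\end{itemize}

Describe an input by the outputs of the rough neurons and the sums $(S_l)_{l\in J}$. There are at most $2^{n_0}(2n+1)^{|J|}$ descriptions. We guess the other outputs from the description. For idle $j$, guess the constant value of $\phi_j$ on $\mathcal C_j$. This is wrong with probability at most $b/100$.

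For smooth $j$, write $w_j=w_j'+w_j''$, with $w_j'$ in the span of $(w_l)_{l\in J}$ and $\|w_j''\|\le\sigma_j$. The description determines
\[
\widehat S_j=\langle w_j',X\rangle+\E\langle w_j'',X\rangle .
\]
Guess the value of $\phi_j$ at a point of $\mathcal C_j$ nearest to $\widehat S_j$. By Chebyshev's inequality, except with probability $2b/100$ we have both $S_j\in\mathcal C_j$ and $|\widehat S_j-S_j|\le\lambda\sigma_j$. In that case a wrong guess means that $S_j$ is within $2\lambda\sigma_j$ of $\partial_j$. By \eqref{eq:scale}, this last event has probability at most
\[
(1+4\lambda)\sigma_jm_j(\sigma_j)/\sqrt{d_j}\le b/100 .
\]

The expected number of wrong guesses is thus at most $0.03bn$. Call an input \emph{well described} if at most $bn/2$ guesses are wrong. By Markov's inequality, $X$ is well described with probability at least $0.94$. By Markov's inequality again, with probability at least $0.88$ at least half of $X^{(1)},\dots,X^{(K)}$ are well described. This event meets the event of Step 1.

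Two well described inputs whose outputs differ in more than $bn$ places have different descriptions. Therefore
\begin{equation}\label{eq:description}
\ln(K/2)\le n_0+|J|\ln(2n+1).
\end{equation}
It remains to bound $|J|$.

\textbf{Step 4: dividing the inputs between two players.} Choose an input $i$ for which $I=\{j\in J:w_{ji}\ne0\}$ has size at least $|J|d/n$. Split the other inputs uniformly at random into sets $\Lambda_1,\Lambda_2$.

The entries of each $v_l$ have absolute value at most $1/\sigma_*$. So for $j,l\in I$ we have $\sum_p(z_{jp}v_{lp})^2\le\sigma_*^{-2}$, and in particular the omitted term $z_{ji}v_{li}$ has absolute value at most $1/\sigma_*$. By Hoeffding's inequality and a union bound, some split satisfies
\begin{equation}\label{eq:split}
\Bigl|\sum_{p\in\Lambda}z_{jp}v_{lp}-\frac{\delta_{jl}}2\Bigr|\le\frac{3\sqrt L}{\sigma_*}\le\frac1{20\sqrt u}
\qquad(j,l\in I,\ \Lambda\in\{\Lambda_1,\Lambda_2\}).
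\end{equation}
Fix this split. For $j\in I$, define
\[
Y_j=\min(0,w_{ji})+\sum_{p\in\Lambda_1}w_{jp}X_p,\qquad Z_j=\sum_{p\in\Lambda_2}w_{jp}X_p .
\]
Then $Y$ and $Z$ are independent, and $Y_j+Z_j=S_j^i$.

We claim that both vectors are $(u,\rho/2)$-spread. Restrict all $v_j$ and $z_j$ to one of the two sets $\Lambda$. By \eqref{eq:split} with $j=l$, each restricted $v_j$ has norm at least $1/8$. Lemma~\ref{lem:anti} for a single row gives (i).

For (ii), take any $2u$ indices. Let $V$ and $B$ be the matrices whose rows are the corresponding restricted $v_j$ and $z_j$. Select rows of $V$ greedily, each at distance at least $1/8$ from the span of those already selected. If we reach $u$ rows, they form a free set by Lemma~\ref{lem:anti}.

Otherwise $V=V_0+V_1$, where $V_0$ has rank less than $u$ and the rows of $V_1$ have norm at most $1/8$. Choose an orthogonal projection $\Pi$ of rank $u$ on $\mathbb R^{2u}$ with $V_0^{\mathsf T}\Pi=0$. Then
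\[
\tr(BV^{\mathsf T}\Pi)=\tr(BV_1^{\mathsf T}\Pi)\le\|B\|_F\|V_1\|_F\le u/4 .
\]
But \eqref{eq:split} says that $BV^{\mathsf T}=\frac12\mathrm{Id}+\Delta$ with $\|\Delta\|_F\le\sqrt u/10$. The same trace is therefore at least $u/2-u/10$. This contradiction proves the claim.

\textbf{Step 5: removing the exceptional inputs.} By Step 1, the probability that more than $\mu$ indices satisfy $Y_j+Z_j\in E_j$ is at most $1/K$. Lemma~\ref{lem:hits} needs this probability to be zero, so we pass to samples.

Draw $m=n^{12u}$ copies of $Y$ and $m$ copies of $Z$, all independent. The probability that any of the $m^2$ pairs is exceptional is at most $m^2/K\le n^{-6u}$.

For a set of at most $u$ coordinates, the expected $\ell_1$ distance between the empirical and true marginal laws is at most $\sqrt{(2n+1)^u/m}$, by Cauchy--Schwarz. There are at most $(n+1)^u$ such sets, so for each vector these expectations sum to at most $n^{-4u}$. By Markov's inequality, we can fix samples with no exceptional pair and with all these distances at most $n^{-2u}$.

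Let $Y',Z'$ be independent and uniform on the two samples. The bounds defining $(u,\rho/2)$-spread are all at least $n^{-u}$. Hence $Y'$ and $Z'$ are $(u,\rho)$-spread. By \eqref{eq:hit},
\[
\sigma_j\Pr\{Y'_j+Z'_j\in E_j\}\ge c_0-2n^{1-2u}\ge c_0/2 .
\]
Lemma~\ref{lem:hits} now gives $|I|\le CLu\rho\le C\mu^{3/2}L^{9/2}$. Thus $|J|\le C(n/d)\mu^{3/2}L^{9/2}$. Substituting this and \eqref{eq:rough} into \eqref{eq:description} proves the theorem.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:congruence}}
\begin{proof}
Choose $\theta$ uniformly from $(\Z/M\Z)^D$. The number $A$ of coordinates in which it agrees with a fixed vector satisfies $\E e^A\le e^{2D/M}$. So $A\ge2D/M+k+1$ with probability at most $e^{-k-1}$. By a union bound, some $\theta$ agrees with every $Ty\bmod M$ in at most $2D/M+k+1$ coordinates. Use this $\theta$ in each block.

Flipping one input changes $S$ in one block only, and by at most one in each coordinate. If $\phi_q(S_q)$ changes, then $S_q\equiv\theta_q$ before or after the flip. Counting both endpoints and the complementary neurons, at most $4(2D/M+k+1)$ outputs change. The triangle inequality extends the bound to all pairs of inputs.
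\end{proof}

\subsection*{Proof of Theorem~\ref{thm:kerdock}}
\begin{proof}
Let $M$ be the least power of two with $D=M^3\ge2d$. Let $\operatorname{Tr}:\mathbb F_M\to\mathbb F_2$ be the field trace. Define an $M^3\times M^2$ matrix, with all indices in $\mathbb F_M$, by
\[
F_{(t,p,p'),(v,v')}=(-1)^{\operatorname{Tr}(tvv'+pv+p'v')}.
\]
If two row indices differ by $(t,p,p')$, the inner product of the rows is
\[
\sum_v(-1)^{\operatorname{Tr}(pv)}\sum_{v'}(-1)^{\operatorname{Tr}((tv+p')v')}.
\]
For $t\ne0$, exactly one $v$ contributes and the sum is $\pm M$. For $t=0$, the sum is $M^2$ if $p=p'=0$, and zero otherwise. Put
\[
G=FF^{\mathsf T}/M,\qquad T=G-M\,\mathrm{Id}.
\]
Then $T$ has entries in $\{-1,0,1\}$, and each row has $D-M^2\ge D/2$ nonzero entries. Use $T$ in the layer of Section 4.1, which is exactly stable.

\textbf{Continuity.} The integer matrix $G$ has rank at most $M^2$, so the lattice $G\Z^D$ is generated by at most $M^2$ vectors. Since $T\equiv G\pmod M$, Lemma~\ref{lem:congruence} applies with $k=M^2\ln M$. With the residues $\theta_q$ from that lemma, represented in $\{0,\dots,M-1\}$, set
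\[
\phi_q(s)=\Bigl\lfloor\frac{s-\theta_q-1}{2M}\Bigr\rfloor\bmod2 .
\]
The jumps occur only at $s\equiv\theta_q\pmod M$. The Lipschitz factor is therefore $O(M^2\ln M)=O(d^{2/3}\ln d)$.

\textbf{Orthogonality.} Let $d_H(x,x')>an$. The inputs differ in $m\ge an/g$ cells. In each such cell $q$, choose a coordinate $i(q)$ where they differ. Condition on all signs other than the $\epsilon_{i(q)}$.

Write $S(x)=R(x)-My(x)$, where $R(x)=(G\oplus\dots\oplus G)y(x)$. On each block, $R(x)$ is determined by $F^{\mathsf T}y$, a vector of $M^2$ integers of absolute value at most $gD$. The pair $(R(x),R(x'))$ thus has at most
\[
(2gD+1)^{2M^2N/D}\le\exp\bigl((2n/M)\ln(2gM^3+1)\bigr)\le e^{m/16}
\]
possible values, provided $d_0$ is large enough.

For a fixed possible value $(R,R')$, and without conditioning on it, consider the $m$ bits
\[
\phi_q\bigl(R_q-My_q(x)\bigr)\oplus\phi_q\bigl(R'_q-My_q(x')\bigr).
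\]
Among the remaining signs, the bit for cell $q$ depends only on $\epsilon_{i(q)}$. Reversing that sign changes exactly one of the two arguments, by $\pm2M$. Since $\phi_q(s+2M)=1-\phi_q(s)$, it reverses the bit. So the bits are independent and uniform, and at most $m/4$ of them equal one with probability at most $e^{-m/8}$.

Take a union bound over $(R,R')$. Except with probability $e^{-m/16}$, more than $m/4$ pairs of neurons distinguish $x$ from $x'$. This proves the theorem with $b=a/(2g)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hadamard}}

We use Talagrand's inequality \cite{talagrand} in the following form. If $f:\mathbb R^n\to\mathbb R$ is convex and $\ell$-Lipschitz in the Euclidean norm, and $\epsilon$ is a uniform sign vector, then
\[
\Pr\{|f(\epsilon)-\E f(\epsilon)|\ge t\}\le Ce^{-ct^2/\ell^2}
\]
with absolute constants.

\begin{proof}
Let $D=2^m$ be the least power of two with $D\ge2d$. Put $T_{p,v}=(-1)^{\langle p,v\rangle}$ for $p,v\in\{0,1\}^m$, so that $T/\sqrt D$ is orthogonal. Use $T$ in the layer of Section 4.1. Let $s=\lfloor0.227m\rfloor$ and $M=2^s$.

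\textbf{Continuity.} We use the classical expansion
\[
T_{p,v}=\prod_{i=1}^m(1-2p_iv_i)\equiv\sum_{U\subseteq[m],\ |U|<s}(-2)^{|U|}\prod_{i\in U}p_iv_i\pmod M .
\]
It shows that every $Ty\bmod M$ is an integer combination of the vectors $(\prod_{i\in U}p_i)_p$ with $|U|<s$. There are at most $D^{H(0.227)}$ such vectors, where $H$ is the binary entropy and $H(0.227)<0.7728$. Lemma~\ref{lem:congruence} applies with $k=D^{0.7728}\ln M=O(D^{0.773})$. Also $D/M\le2D^{0.773}$.

Let $\Lambda$ be a large constant, fixed below. Independently for each $q$, choose $t_q$ uniformly among the integers in $[-\Lambda\sqrt D,\Lambda\sqrt D]$ that are congruent to $\theta_q$ modulo $M$. Let $\phi_q(v)=1$ exactly when $v>t_q$. By Lemma~\ref{lem:congruence}, every resulting layer has Lipschitz factor $O(d^{0.773})$.

\textbf{Orthogonality.} Let $d_H(x,x')>an$ and put $\zeta=(S(x)-S(x'))/\sqrt D$. Consider a block whose cells contain $\Delta\le gD$ differing inputs. In this block, each $\sqrt D\,\zeta_q$ is a sum of $\Delta$ independent signs. By Khintchine's inequality, its expected absolute value is at least $\sqrt{\Delta/2}$. The block therefore contributes at least $\sqrt{\Delta D/2}\ge\Delta/\sqrt{2g}$ to $\E\|\zeta\|_1$. Summing over blocks,
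\[
\E\|\zeta\|_1\ge 2c_1n,\qquad c_1=\frac a{2\sqrt{2g}} .
\]
As a function of the signs, $\|\zeta\|_1$ is convex and $\sqrt{gN}$-Lipschitz. By Talagrand's inequality, $\|\zeta\|_1\ge c_1n$ except with probability $Ce^{-cn}$. Fix signs for which this holds.

Since $T/\sqrt D$ is orthogonal, each of $\zeta$, $S(x)/\sqrt D$ and $S(x')/\sqrt D$ has squared Euclidean norm at most $g^2n$. The coordinates with $|\zeta_q|\ge c_1/2$ contribute at least $c_1n/2$ to $\|\zeta\|_1$. By Cauchy--Schwarz, there are at least $c_2n$ of them, where $c_2=c_1^2/(4g^2)$. Take $\Lambda=2g/\sqrt{c_2}$. Then all but at most $c_2n/2$ coordinates have both $|S_q(x)|$ and $|S_q(x')|$ at most $\Lambda\sqrt D$.

Thus for at least $c_2n/2$ coordinates, the two net inputs lie in the threshold range and differ by at least $c_1\sqrt D/2$. This difference is at least $2M$ when $d_0$ is large. For each such $q$, the threshold $t_q$ separates the two net inputs with probability at least a positive constant, and these events are independent. Chernoff's bound gives output distance greater than $bn$, for a constant $b>0$, except with probability $e^{-cn}$. Since $n\ge d_0$, decreasing $c$ and enlarging $d_0$ absorbs the constant factors in the total error.
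\end{proof}

\end{document}
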